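\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\wu}{\overline{w}}
\newcommand{\wl}{\underline{w}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\nurel}{\nu_{\mathrm{rel}}}
\newcommand{\nuunc}{\nu_{\mathrm{unc}}}
\newcommand{\head}[1]{\vspace{1ex}\noindent\textbf{#1}}

\title{The Capacity of Timer-Driven Straggler Mitigation\\ on Processor-Sharing Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaunch and redundancy are usually analyzed with execution times that do not depend on the load. On shared nodes, congestion makes timers expire, and expired timers add to the congestion. We analyze this feedback for identical processor-sharing nodes, Poisson arrivals, and iid task sizes with a finite moment of order above one. A scheme may relaunch, replicate and code on any wall-clock timetable, provided that it uses boundedly many copies per unit time, never pauses a job, and places copies symmetrically without observing the load. Under a moment condition on the scheme, we determine its capacity, the highest arrival rate at which the cluster recovers from bursts in polynomial time. Above the capacity, some bursts persist for exponentially long. We then optimize over schemes. For every size distribution, geometrically growing timeouts achieve a quarter of the best throughput of any non-clairvoyant policy. This constant cannot be improved by any uncoded scheme in the class, whereas coding achieves the full throughput as the number of tasks grows. For Pareto sizes with tail index $\alpha>1$, relaunch alone can raise the capacity if and only if $\alpha<(1+\sqrt5)/2$, and relaunch with replication can raise it if and only if $\alpha<2$.
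\end{abstract}

\section{Introduction and Model}

\noindent\textbf{Motivation:}
A common response to a late task is to set a timer and, when it expires, to clone the task or start it afresh \cite{dean}. Akta\c{s}, Peng and Soljanin \cite{aps} computed the latency and the cost (total machine time) of such schemes for a job of $k$ tasks. They found that a well-timed relaunch lowers both when execution times are heavy tailed, and they argued that lower cost means higher throughput. Their execution times do not depend on what else runs on a node, and they posed that dependence as an open problem.

The dependence matters because a timer cannot tell an unlucky task from a busy node. A rule that relaunches a few stragglers in a quiet cluster may relaunch every task in a congested one, and the discarded work may then keep the cluster congested. Overload that sustains itself in this way is known in practice as a metastable failure \cite{bronson}. We ask how much traffic a given scheme can carry under this feedback, and how much the best scheme can carry.

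Earlier work treats parts of the question. In \cite{scale}, the effect of load is modeled by letting the tail of the execution time vary with the level of redundancy, and \cite{master} adds queueing to a model with exogenous slowdowns. For processor sharing with replicas launched on arrival, Anton et al.\ \cite{anton} found the stability region under exponential sizes, and Raaijmakers, Borst and Boxma \cite{rbb} found that of the fluid limit under general sizes. These two models have no timers. Anselmi and Walton \cite{aw} showed that relaunch can enlarge the stability region of a queueing network. Their timeout limits the service that a job receives, so the work spent on a job does not change with congestion. Wall-clock deadlines appear in the study of a single processor-sharing queue with impatient users and reattempts \cite{br,grz}. Our stability criterion is a relative of the fixed-point equations used there.

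Without queueing, Luby, Sinclair and Zuckerman \cite{lsz} showed that a fixed timeout minimizes the expected work. Ku\'smierz and Toyoizumi \cite{kt} proposed restarting at a rate inversely proportional to the elapsed time, so that the time scale need not be known, and asked when such restarts help. We show that on shared nodes the congestion itself acts as an unknown time scale. To our knowledge, neither the capacity of general wall-clock schemes nor the best capacity among them has been analyzed before.

\head{System Model:}
There are $N$ nodes of unit speed. A node that holds $z$ running copies serves each at speed $1/z$. Jobs of $k$ tasks arrive as a Poisson process of rate $\nu N$.

Each job follows a \emph{plan}, which is a finite or countable list of copies. Copy $j$ has a node, a window $[s_j,e_j)$ of job ages, and a nonzero label $\phi_j\in\mathbb R^k$. A unit vector labels one of the $k$ tasks, and other vectors label coded tasks. The copy starts when its window opens, and it completes if it receives $X_j$ units of work by age $e_j$. Otherwise it is killed at that age. It is canceled, or not launched at all, once its label lies in the span of the labels of the job's completed copies. The job finishes when this span is $\mathbb R^k$.

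The sizes $X_j>0$ are iid with distribution $F$ and mean $\mu$. Throughout, $F$ has a finite moment of some order above one. This covers the shifted exponential, Pareto with $\alpha>1$, and their truncations.

A \emph{scheme} is a distribution over plans. Each job draws its plan independently of everything else. We require the following, for some constant $K$.
\begin{itemize}
\item[(A1)] At every age, the labels of the open windows span $\mathbb R^k$.
\item[(A2)] At most $K$ windows meet any age interval of length one.
\item[(A3)] The distribution of the plan is invariant under permutations of the nodes.
\end{itemize}
Thus an unfinished job always has between $1$ and $K$ running copies. A scheme is \emph{uncoded} if all labels are unit vectors. It is \emph{relaunch-only} if, in addition, the windows of each task partition $[0,\infty)$. This includes the \emph{baseline}, which runs each task once to completion.

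The schemes of \cite{aps}, with random placement, are examples. At age $\Delta$, the $(k,c,\Delta)$ scheme adds $c$ replicas of each remaining task, and the $(k,n,\Delta)$ scheme adds $n-k$ parity tasks of an MDS code. Either may also relaunch the remaining tasks at that age. Policies that observe the load, that pause between attempts, or that launch copies when a given fraction of the tasks is done \cite{wjw} are not schemes in our sense.

Let $Q_B(t)$ be the number of unfinished jobs at time $t$ when the cluster starts empty and receives a burst of $B$ extra jobs at time $0$. A rate $\nu$ is \emph{sustainable} if there are constants $\kappa,q>0$ such that
\[
E[Q_B(t)]\le\kappa\qquad\text{for all }B\ge0\text{ and }t\ge\kappa B^q .
\]
The \emph{capacity} is the supremum of the sustainable rates, or zero if there are none. We call the cluster \emph{stable} if its busy periods have finite mean.

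\head{Summary of Results:}
Slow down an isolated job by a factor $L$, keep its timers unchanged, and let $w(L)$ be the expected work that it consumes. Under a moment condition on the scheme, the capacity is $1/\limsup_{L\to\infty}w(L)$. If $w(L)$ also converges, this is the stability threshold as well (Thm.~\ref{thm:main}). In particular, the delay and the relaunch in the schemes of \cite{aps} have no effect on their stability thresholds (Corollary~\ref{cor:aps}).

No policy that learns sizes only through completions can exceed an explicit rate $\nu^*$, and zero-delay coding attains a fraction of $\nu^*$ that tends to one as $k$ grows (Thm.~\ref{thm:code}). Relaunch-only schemes attain $\nu^*/4$ for every $F$, and no better constant holds even for the class of all uncoded schemes (Thms.~\ref{thm:quarter} and~\ref{thm:tight}). Relaunch improves on the baseline whenever $\Cov(X,\ln X)>E[X]$, and under a single-crossing condition it does so only then (Thm.~\ref{thm:cov}). For Pareto sizes we obtain the following (Thm.~\ref{thm:pareto}).
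\begin{center}
\begin{tabular}{ll}
\hline
Class of schemes & Can exceed the baseline capacity\\
\hline
One relaunch, no redundancy & never\\
$(k,c,\Delta)$ replication & iff $\alpha<3/2$\\
All relaunch-only schemes & iff $\alpha<(1+\sqrt5)/2$\\
All uncoded schemes & iff $\alpha<2$\\
Zero-delay coding & for every $\alpha>1$, if $k$ is large enough\\
\hline
\end{tabular}
\end{center}
The impossibility results for whole classes concern capacity. If $w(L)$ oscillates, we only bracket the stability threshold.

\head{Notation:}
We write $\bar F=1-F$ and $x^+=\max\{x,0\}$. The variables $X,X_0,X_1,\dots$ are iid with distribution $F$, and $X_{n:i}$ is the $i$th smallest of $n$ of them. $\mathit{Pareto}(\lambda,\alpha)$ has $\bar F(x)=(\lambda/x)^\alpha$ for $x\ge\lambda$. We set $1/0=\infty$ and $1/\infty=0$.

\section{Stability and Capacity Analysis}

Consider one job whose copies all run at a fixed speed $1/L$, where $L\ge1$. This is the model of \cite{aps} with execution times $LX$. Let $T_L$ be the latency of the job and $R_L(a)$ its number of running copies at age $a$. By (A1) and (A2),
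\begin{equation}\label{eq:RT}
\mathbf 1\{T_L>a\}\le R_L(a)\le K\,\mathbf 1\{T_L>a\}.
\end{equation}
The expected work done on the job, in total and up to age $AL$, is
\[
w(L)=\frac1L\int_0^\infty E[R_L(a)]\,da,\qquad
w_A(L)=\frac1L\int_0^{AL}E[R_L(a)]\,da .
\]
So $w(1)$ is the expected cost with cancellation in \cite{aps}. Define
\[
\wu=\sup_{A>0}\ \limsup_{L\to\infty}w_A(L),\qquad
\wl=\sup_{A>0}\ \liminf_{L\to\infty}w_A(L).
\]
A scheme is \emph{regular}, with exponent $\delta>0$, if $\sup_{L\ge1}E[(T_L/L)^{1+\delta}]<\infty$. In that case $w(L)-w_A(L)\le K\,E[(T_L/L-A)^+]$ tends to zero uniformly in $L$ as $A\to\infty$. Hence $\wu$ and $\wl$ are simply the upper and lower limits of $w(L)$. The truncation at $A$ lets the negative results cover schemes that are not regular.

Thm.~\ref{thm:main} describes the shared cluster through these quantities of an isolated job.

\begin{theorem}\label{thm:main}
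Consider any scheme satisfying (A1)--(A3), on any number of nodes.
\begin{itemize}
\item[(a)] Suppose that the scheme is regular with exponent $\delta$ and that $\nu\wu<1$. For every $q>1+1/\delta$ there are $\kappa,\gamma>0$ such that
\[
\Pr\{Q_B(t)>x\}\le\kappa e^{-\gamma x}\qquad\text{for all }B,x\ge0\text{ and }t\ge\kappa B^q .
\]
Moreover, the cluster is stable.
\item[(b)] Suppose that $\nu\wu>1$. There is $\gamma>0$ such that, for arbitrarily large $B$,
\[
\Pr\{Q_B(t)\ge\gamma B\text{ for all }t\le e^{\gamma B}\}\ge1-e^{-\gamma B}.
\]
\item[(c)] Suppose that $\nu\wl>1$. Then $\liminf_{t\to\infty}Q_0(t)/t>0$ almost surely.
\end{itemize}
Consequently, the capacity is at most $1/\wu$, with equality for regular schemes.
\end{theorem}

The proof compares the cluster with a system in which jobs do not interact. Let $L(t)\ge1$ be a deterministic right-continuous step function. In the \emph{comparison system}, a job that arrives at time $s$ has the same plan and sizes as in the cluster, but all its copies run at speed $1/L(s)$. Let $Z_u(t)$ and $\tilde Z_u(t)$ count the running copies at node $u$ in the cluster and in the comparison system. Both are right-continuous step functions. Monotone couplings are a standard tool for processor sharing \cite{bp}. The next lemma shows that wall-clock timers preserve them.

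\begin{lemma}\label{lem:compare}
If the speeds offered to a job before time $t$ are raised, its set of running copies at $t$ can only shrink. In particular, $R_L(a)$ is nondecreasing in $L$. Furthermore:
\begin{itemize}
\item[(i)] If $L$ is nonincreasing and $\tilde Z_u\le L$ on $[0,t^*]$ for all $u$, then $Z_u\le\tilde Z_u$ on $[0,t^*]$ for all $u$.
\item[(ii)] Let $L$ be nondecreasing and $\eta\ge0$. If $Z_u\ge L$ on $[0,\eta)$ and $\tilde Z_u\ge L$ on $[\eta,t^*]$ for all $u$, then $Z_u\ge L$ on $[0,t^*]$ for all $u$. Here the cluster may hold further jobs that the comparison system omits.
\end{itemize}
\end{lemma}
\begin{proof}
Node $u$ of the cluster offers speed $1/\max\{Z_u,1\}$. Given any offered speeds, let $f_j$ be the time at which copy $j$ would complete if it were launched and never canceled. Put $f_j=\infty$ if its window would close first. Let $V(t)$ be the span of $\{\phi_j:f_j\le t\}$. A copy with $f_j\le t$ either did complete or had its label spanned by completed copies. So $V(t)$ is the span of the labels actually completed by time $t$, and copy $j$ runs at $t$ exactly when its window is open and $\phi_j\notin V(t)$. The windows do not depend on the speeds, and higher speeds before $t$ can only enlarge $V(t)$. This proves the first claim.

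For (i), suppose that $t\le t^*$ is the first time at which $Z_u(t)>L(t)$ for some $u$. A job that arrived at $s\le t$ was offered speeds at least $1/L(s)$ during $[s,t)$. Hence $Z_u(t)\le\tilde Z_u(t)\le L(t)$, a contradiction. So $Z_u\le L$ throughout, and the same comparison gives $Z_u\le\tilde Z_u$.

For (ii), suppose that $t\in[\eta,t^*]$ is the first time at which some $Z_u(t)<L(t)$. A job that arrived at $s\in[0,t]$ was offered speeds at most $1/L(s)$ during $[s,t)$. Hence $Z_u(t)\ge\tilde Z_u(t)\ge L(t)$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:conc}
Let the comparison system receive the Poisson jobs and a fixed number of independent extra jobs. Let $0<\varepsilon\le1/4$ and $\Lambda\ge K/\varepsilon$. Let $I$ be a bounded interval containing its left endpoint, and let $J$ be the expected number of jobs present at some time in $I$. If $E[\tilde Z_u(t)]\le(1-2\varepsilon)\Lambda$ for all $u$ and $t\in I$, then the probability that some $\tilde Z_u$ exceeds $\Lambda$ during $I$ is at most
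\[
N\bigl(1+2K(|I|+1)J\bigr)\,e^{-\varepsilon^2\Lambda/(4K)}.
\]
If instead $E[\tilde Z_u(t)]\ge(1+2\varepsilon)\Lambda$ throughout, the same bound holds for the probability that some $\tilde Z_u$ falls below $\Lambda$.
\end{lemma}
\begin{proof}
At a fixed time, the load of a node is a compound Poisson sum plus finitely many independent terms, with all summands in $[0,K]$. If such a sum $S$ has mean $m$, the Chernoff bounds give
\[
\Pr\{S\ge m+x\}\le e^{-x^2/(2K(m+x))},\qquad
\Pr\{S\le m-x\}\le e^{-x^2/(2Km)}.
\]
A first violation occurs at the left endpoint of $I$ or when a copy of some job starts or stops. By (A2), each job present during $I$ has at most $2K(|I|+1)$ such times in $I$. Condition on this job and consider the load due to the others. For a Poisson job, the others have the law of the whole system, by the Mecke formula \cite{lp}. For an extra job, they are independent of it, and their mean load is smaller by at most $K\le\varepsilon\Lambda$.

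An upper violation requires a load of mean at most $(1-2\varepsilon)\Lambda$ to exceed $(1-\varepsilon)\Lambda$. A lower violation requires a load of mean at least $(1+\varepsilon)\Lambda$ to fall below $\Lambda$. Each has probability at most $e^{-\varepsilon^2\Lambda/(4K)}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
By (A3), a job of age $a$ running at speed $1/L$ has on average $E[R_L(a)]/N$ copies at each node.

\emph{Part (a).} Choose $0<\varepsilon\le1/4$ such that $\nu w(L)\le1-4\varepsilon$ for all large $L$. Fix $B$ and a time $t^*\ge(4KB/\varepsilon)^q$. For a large real $L_0$, put
\[
L_i=(1+\varepsilon)^iL_0,\qquad \tau_0=0,\qquad \tau_i=L_i^q\quad(i\ge1).
\]
We number phases backwards from $t^*$. Phase $i$ is $[t^*-\tau_{i+1},\,t^*-\tau_i)\cap[0,\infty)$, and $t^*$ itself belongs to phase $0$. Let $L(t)=L_i$ in phase $i$. Constants below do not depend on $B$, $t^*$ or $L_0$.

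We bound $E[\tilde Z_u(t)]$ for $t$ in phase $i$. By monotonicity, the Poisson jobs from phases $i$ and $i+1$ contribute at most
\[
\nu L_{i+1}w(L_{i+1})\le(1-3\varepsilon)L_i .
\]
A job from phase $l\ge i+2$ has age at least $\tau_l-\tau_{l-1}=\theta\tau_l$, where $\theta=1-(1+\varepsilon)^{-q}$. By \eqref{eq:RT} and regularity, the Poisson jobs from that phase contribute at most
\[
\nu K\,E[(T_{L_l}-\theta\tau_l)^+]
\le\nu K\,\frac{E[T_{L_l}^{1+\delta}]}{(\theta\tau_l)^{\delta}}
=O\bigl(L_l^{1+\delta-q\delta}\bigr).
\]
The exponent is negative, so the sum over $l$ tends to zero as $L_0\to\infty$.

Let time $0$ lie in phase $h$. Then $L_{h+1}\ge(t^*)^{1/q}\ge4KB/\varepsilon$. If $h\le i+1$, then $L_i\ge L_{h+1}/2$, so the burst contributes at most $KB\le\varepsilon L_i/2$. If $h\ge i+2$, it contributes at most
\[
KB\Pr\{T_{L_h}>\theta\tau_h\}=O\bigl(L_h^{1-(q-1)(1+\delta)}\bigr),
\]
and this exponent is also negative. So $E[\tilde Z_u(t)]\le(1-2\varepsilon)L_i$ once $L_0$ exceeds a constant.

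Apply Lemma~\ref{lem:conc} to phase $i$, with $\Lambda=L_i$, $|I|\le\tau_{i+1}$ and $J\le NL_i+\nu N\tau_{i+1}$. The event $\mathcal G$ that $\tilde Z_u\le L$ on $[0,t^*]$ for all $u$ fails with probability at most
\[
\sum_{i\ge0}O(L_i^{2q})\,e^{-\varepsilon^2L_i/(4K)}=O\bigl(e^{-\varepsilon^2L_0/(8K)}\bigr).
\]
On $\mathcal G$, Lemma~\ref{lem:compare}(i) gives $Q_B(t^*)\le NL_0$. Taking $L_0=x/N$ proves the tail bound for large $x$, and enlarging $\kappa$ covers the remaining $x$.

For stability, let $B=0$ and fix $L_0$ so that $\Pr\{\mathcal G\}\ge1/2$ for every $t^*$. The number of comparison jobs present at $t^*$ is Poisson with mean at most $NL_0$. Conditioning this number to be zero amounts to deleting those jobs from the Poisson process, which can only lower $\tilde Z$. So $\mathcal G$ has conditional probability at least $1/2$, and
\[
\Pr\{Q_0(t^*)=0\}\ge\tfrac12e^{-NL_0}\qquad\text{for every }t^*.
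\]
The cluster alternates between exponential idle periods and iid busy periods. If the latter had infinite mean, the long-run fraction of idle time would be zero, contrary to this bound.

\emph{Part (b).} Choose $A$ and $0<\varepsilon\le1/4$ such that $\nu w_A(L)\ge1+4\varepsilon$ for arbitrarily large $L$. For such an $L$, use the constant function $L(t)=L$ and the burst $B=\lceil\nu NKAL\rceil$. For every $t\ge0$,
\begin{equation}\label{eq:fill}
E[\tilde Z_u(t)]\ge\nu\int_0^tE[R_L(a)]\,da+\frac BN\Pr\{T_L>t\}
\ge\nu Lw_A(L)\ge(1+4\varepsilon)L .
\end{equation}
The middle inequality holds because, for $t<AL$, \eqref{eq:RT} gives $\int_t^{AL}E[R_L(a)]\,da\le KAL\Pr\{T_L>t\}$. Apply Lemma~\ref{lem:conc} with $\Lambda=L$, $I=[0,e^{\gamma B}]$ and $J\le B+\nu N|I|$. For small $\gamma$ and large $L$, the failure probability is at most $e^{-\gamma B}$. Otherwise, Lemma~\ref{lem:compare}(ii) gives $Q_B(t)\ge NL/K\ge\gamma B$ on $I$.

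\emph{Part (c).} Choose $A$ and $0<\varepsilon\le1/4$ such that $\nu w_A(L)\ge1+4\varepsilon$ for all large $L$. Take $L_0$ large and $L_i=(1+\varepsilon)^iL_0$. The phases now run forwards from time $0$. Phase $i$ has length $AL_i$, and $L(t)=L_i$ during it. Then $L(t)\ge\varepsilon t/(2A)$. In phase $i\ge1$, the jobs of age at most $AL_{i-1}$ arrived in phases $i-1$ and $i$, so
\[
E[\tilde Z_u(t)]\ge\nu L_{i-1}w_A(L_{i-1})\ge(1+2\varepsilon)L_i .
\]

Fix $0<\eta<1/2$ so small that the following has positive probability: a job has a window containing $[0,2\eta]$, and all copies whose windows open by age $2\eta$ have size above $2\eta$. By (A3), that window may be at any given node. Hence, with positive probability, the arrivals in $[-\eta,0)$ keep at least $L_0$ copies running at every node during $[0,\eta)$, whatever other jobs are present.

Now add $\lceil\nu NKAL_0\rceil$ jobs at independent uniform times in $[0,\eta]$. At time $t\ge\eta$ their ages are at most $t$, so \eqref{eq:fill} holds with $L=L_0$ on the rest of phase $0$. Summing Lemma~\ref{lem:conc} over the phases shows that, for large $L_0$, we have $\tilde Z_u\ge L$ on $[\eta,\infty)$ for all $u$ with probability at least $1/2$. The law of the input with the added jobs is absolutely continuous with respect to the Poisson law. So this event has positive probability without them. It depends only on arrivals from time $0$ on, and is therefore independent of the event in the previous paragraph.

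When both events occur, Lemma~\ref{lem:compare}(ii) gives at least $NL(t)/K$ unfinished jobs at every $t\ge0$, regardless of earlier arrivals. The marked Poisson process is ergodic, so almost surely both events occur with the origin moved to some positive integer time. This proves (c).
\end{proof}

The capacity thus depends on the work that a job consumes at high congestion. This can be very different from the cost $w(1)$, as the next corollary shows.

\begin{corollary}\label{cor:aps}
For the $(k,c,\Delta)$ and $(k,n,\Delta)$ schemes, with or without relaunch and with any finite $\Delta$, put respectively
\[
w_\infty=k(c+1)E[X_{c+1:1}],\qquad
w_\infty=E\Bigl[\sum_{i=1}^kX_{n:i}+(n-k)X_{n:k}\Bigr].
\]
The capacity is $1/w_\infty$. The cluster is stable if $\nu w_\infty<1$, and its backlog grows linearly if $\nu w_\infty>1$.

If $X\ge\lambda>0$ and a scheme has windows of uniformly bounded length, then its backlog grows linearly for every $\nu>0$.
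\end{corollary}
\begin{proof}
Dividing time by $L$ gives a job with unit speeds and delay $\Delta/L$. Let $S$ be the total size of its finitely many copies. Its work is at most $S$, and $T_L/L\le\Delta+S$, so the scheme is regular. Without relaunch, the work is a continuous function of the delay. With relaunch, no original copy completes once $\Delta/L$ is small, and the work is $k\Delta/L$ plus that of a zero-delay job. In both cases $w(L)\to w_\infty$ by dominated convergence.

If all windows have length at most $\Delta$, no copy completes when $L>\Delta/\lambda$. Then $w_A(L)\ge A$, so $\wl=\infty$.
\end{proof}

In particular, the baseline has capacity $1/(k\mu)$, and so does a single relaunch at any time. If all sizes are equal, one backup copy halves the stability threshold, however long it is delayed. For zero-delay replication with $k=1$, the corollary agrees with the fluid-limit condition of \cite{rbb}.

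To see how much could be gained, define
\[
\ell(x)=\frac{E[\min\{X,x\}]}{F(x)},\qquad
\ell^*=\inf_{x:\,F(x)>0}\ell(x),\qquad
\nu^*=\frac1{k\ell^*}.
\]
Here $\ell(x)$ is the expected work of a task that is restarted after every $x$ units of work. If nodes could meter the work of each copy and restart it in place, every node would be a work-conserving queue with load $\nu k\ell(x)$. Every throughput below $\nu^*$ would then be attainable. Thm.~\ref{thm:code} says that no more is possible, and that for large jobs coding needs no metering. Its first part is the lower bound of \cite{lsz}, adapted to a cluster.

\begin{theorem}\label{thm:code}
No policy that learns about sizes only through completions sustains a rate above $\nu^*$, even if it observes loads and attained work. The best zero-delay $(k,n)$ scheme has a capacity whose product with $k$ tends to $1/\ell^*$ as $k\to\infty$.
\end{theorem}
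\begin{proof}
Fix $t$ and number the copies in order of launch. Let $\sigma_j$ be the work that copy $j$ would receive by time $t$ if its size were infinite. It is independent of $X_j$. The copy actually receives $\min\{X_j,\sigma_j\}$, and it completes exactly when $X_j\le\sigma_j$. So its expected work is at least $\ell^*$ times its probability of completing. The total work is at most $Nt$, and a job needs $k$ completions. Therefore $E[Q_0(t)]\ge(\nu-\nu^*)Nt$.

For the second claim, fix $\varepsilon>0$ and $x$ with $F(x)>0$, and take $n=\lceil(1+\varepsilon)k/F(x)\rceil$. If $X_{n:k}\le x$, the work is at most $\sum_{i\le n}\min\{X_i,x\}$. It is always at most $\sum_{i\le n}X_i$. Now $\Pr\{X_{n:k}>x\}\to0$, and the averages $n^{-1}\sum_{i\le n}X_i$ are uniformly integrable. Hence $w_\infty/k\le(1+\varepsilon)\ell(x)+o(1)$, and Corollary~\ref{cor:aps} applies.
\end{proof}

\section{Straggler Relaunch on Shared Nodes}

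When execution times do not depend on the load, periodic relaunch approaches the least possible cost $k\ell^*$, so coding offers no saving in cost. On shared nodes, Corollary~\ref{cor:aps} shows that periodic relaunch can have zero capacity. We now examine what can still be achieved without coding. Let $\nurel$ and $\nuunc$ be the suprema of the capacities of relaunch-only and of uncoded schemes. Then
\[
\frac1{k\mu}\le\nurel\le\nuunc\le\nu^*.
\]
The constructions below use geometric sequences, and the converses average over $\ln L$. Both devices are familiar from search at an unknown scale; see, e.g., \cite{krt}.

\head{Relaunch without redundancy:}
In \emph{geometric relaunch} with ratio $b>1$, each task uses the successive timeouts $b^{U},b^{U+1},b^{U+2},\dots$, where $U$ is uniform on $[0,1)$. Copies are placed uniformly at random.

\begin{lemma}\label{lem:geo}
Geometric relaunch is regular with every exponent, and $w(L)\to kG(b)$, where
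\[
G(b)=\frac1{\ln b}\int_0^1E\bigl[\min\{X_0/s,\ bX_1,\ b^2X_2,\dots\}\bigr]\,ds .
\]
\end{lemma}
\begin{proof}
Attempt $j\ge0$ may receive up to $x=b^{j+U}/L$ units of work. Summing over $j$ and averaging over $U$ gives
\[
\frac{w(L)}k=\frac1{\ln b}\int_{1/L}^\infty E[\min\{X,x\}]
\prod_{i\ge1:\ xb^{-i}\ge1/L}\bar F(xb^{-i})\,\frac{dx}x .
\]
For $L\ge1$, the product is at most its value $\Pi(x)$ at $L=1$. Since $\bar F$ vanishes at infinity, $\Pi$ decays faster than any power of $x$. By dominated convergence, the integral tends to
\[
\int_0^\infty E[\min\{X,x\}]\,\Pr\Bigl\{\min_{i\ge1}b^iX_i>x\Bigr\}\,\frac{dx}x ,
\]
where the minimum is read as an infimum. Substituting $E[\min\{X,x\}]=x\int_0^1\Pr\{X_0/s>x\}\,ds$ gives the formula.

The work of a task is at most $b/(b-1)$ times the limit $x$ of its last attempt. So its moment of order $1+\delta$ is at most a constant times $\int_0^\infty x^{\delta}\Pi(x)\,dx<\infty$, uniformly in $L$. Finally, $T_L/L$ is the largest of the $k$ task works.
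\end{proof}

Thm.~\ref{thm:quarter} shows that geometric relaunch loses only a constant factor, whatever the distribution.

\begin{theorem}\label{thm:quarter}
For every $F$, $k$ and $N$, we have $\nurel\ge\nu^*/4$. More precisely, if $0<F(x)<1$, then geometric relaunch with ratio $b=\bar F(x)^{-1/2}$ has capacity at least $1/(4k\ell(x))$.
\end{theorem}
\begin{proof}
Let $p=F(x)$, $\bar p=1-p$ and $m=E[X\mid X\le x]$. Then $m\le E[\min\{X,x\}]=p\ell(x)$. Call an index $i\ge0$ good if $X_i\le x$. Let $D$ be the first good index $i\ge1$. It is geometric, so $E[D]=1/p$ and $E[b^D]=pb/(1-\bar pb)$.

Condition on the set of good indices. Bound the minimum in Lemma~\ref{lem:geo} by the good term with the smallest coefficient. Its conditional mean is $m\min\{1/s,b^D\}$ if $0$ is good, and $mb^D$ otherwise. Since $\int_0^1\min\{1/s,b^D\}\,ds=1+D\ln b$,
\[
G(b)\le\frac m{\ln b}\Bigl(p+\ln b+\frac{\bar p\,pb}{1-\bar pb}\Bigr)
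=m\Bigl(1+\frac p{(1-\bar pb)\ln b}\Bigr).
\]
Put $b=\bar p^{-1/2}$. The logarithmic mean is at most the arithmetic mean, so $2p/\ln(1/\bar p)\le1+\bar p$. Therefore
\[
\frac{G(b)}{\ell(x)}\le p+(1+\sqrt{\bar p})\frac{2p}{\ln(1/\bar p)}
\le2+\sqrt{\bar p}\,(1+\bar p)\le4 .
\]
Thm.~\ref{thm:main} gives the capacity. If $F(x)=1$, then $\ell(x)=\mu$ and the baseline has capacity $1/(k\ell(x))$. Optimizing over $x$ proves the first claim.
\end{proof}

A quarter of $\nu^*$ may be less than the baseline capacity, so we next ask when relaunch helps at all. In the load-free model, one relaunch at $x$ changes the expected cost of a task by
\[
g(x)=E[\min\{X,x\}]-\mu F(x)=\mu\bar F(x)-E[(X-x)^+].
\]
We call $F$ \emph{single-crossing} if, for some $0<x_0<\infty$, we have $g\ge0$ on $(0,x_0)$ and $g\le0$ on $(x_0,\infty)$. In words, an early relaunch does not help and a late one does not hurt.

\begin{theorem}\label{thm:cov}
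Assume $E|\ln X|<\infty$. If $\Cov(X,\ln X)>\mu$, then geometric relaunch with any large enough ratio has capacity above $1/(k\mu)$. If $\Cov(X,\ln X)\le\mu$ and $F$ is single-crossing, then $\nurel=1/(k\mu)$.
\end{theorem}
\begin{proof}
Let $\psi(r)=\int_0^1\min\{1/s,r\}\,ds$. It equals $r$ for $r\le1$ and $1+\ln r$ for $r\ge1$. Keeping two terms of the minimum in Lemma~\ref{lem:geo} gives
\[
(G(b)-\mu)\ln b\le E\bigl[X_0\bigl(\psi(bX_1/X_0)-\ln b\bigr)\bigr].
\]
For $b\ge1$ we have $0\le\psi(br)-1-\ln(br)\le|\ln r|$. By dominated convergence, as $b\to\infty$ the right side tends to
\[
E[X_0(1+\ln X_1-\ln X_0)]=\mu-\Cov(X,\ln X).
\]
This proves the first claim.

For the second claim, note that $g(x)/x$ is integrable by the moment assumptions. Fubini's theorem gives
\[
\int_\eta^\infty g(x)\,\frac{dx}x=E[(X-\eta)^+]-\Cov\bigl(X,\ln\max\{X,\eta\}\bigr).
\]
Letting $\eta\to0$, we get
\begin{equation}\label{eq:gint}
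\int_0^\infty g(x)\,\frac{dx}x=\mu-\Cov(X,\ln X)\ge0 .
\end{equation}

Fix $A$, a relaunch-only plan, and one task. Let its attempts start at ages $s_j$ and have timeouts $\Delta_j$. We set $g(\infty)=0$ to allow a last attempt without a timeout. At speed $v=1/L$, let $Y$ be the total work of the task. Its contribution to $w_A(L)$ is $\omega(v)=E[\min\{Y,A\}]$. Put
\[
W_j(v)=\mathbf 1\{vs_j<A\}\prod_{i<j}\bar F(v\Delta_i).
\]
This is the probability that attempt $j$ is launched before age $A/v$, and it is nonincreasing in $v$.

The sum $\sum_jW_j(v)E[\min\{X,v\Delta_j\}]$ exceeds $\omega(v)$ only by the expected work done after age $A/v$ by the last attempt scheduled to start before that age. If this attempt starts by age $A/(2v)$, the excess is at most $E[(X-A/2)^+]$. Otherwise it is at most $\mu\Pr\{Y>A/2\}\le2\mu\omega(v)/A$. Also,
\[
\sum_jW_j(v)F(v\Delta_j)\ge\Pr\{Y<A\}\ge1-\omega(v)/A .
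\]
Writing $E[\min\{X,x\}]=\mu F(x)+g(x)$, we obtain
\begin{equation}\label{eq:omega}
\Bigl(1+\frac{3\mu}A\Bigr)\omega(v)+E[(X-A/2)^+]\ \ge\ \mu+\sum_jW_j(v)g(v\Delta_j).
\end{equation}

We integrate the last sum against $dv/v$ over $[v_1,v_2]\subset(0,1]$. Only the finitely many $j$ with $v_1s_j<A$ and $\Delta_j<\infty$ contribute. For each of them, the weight $W_j(v)\mathbf 1\{v\le v_2\}$ is nonincreasing. By single crossing, replacing the weight by its value at $v=x_0/\Delta_j$ cannot increase its product with $g(v\Delta_j)$. So \eqref{eq:gint} gives
\[
\int_0^{v_2}W_j(v)g(v\Delta_j)\,\frac{dv}v\ge0 .
\]
Since $g(x)\le x\mathbf 1\{x\le x_0\}$, the part of this integral over $(0,v_1)$ is at most $\min\{v_1\Delta_j,x_0\}$. These bounds add up to at most $A+x_0$, because all but the last add up to less than $A$. Hence the integral of the sum in \eqref{eq:omega} over $[v_1,v_2]$ is at least $-(A+x_0)$, for every plan.

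Now integrate \eqref{eq:omega} and average over plans and tasks. Divide by $\ln(v_2/v_1)$, let $v_1\to0$, and then let $v_2\to0$. The result is
\[
\Bigl(1+\frac{3\mu}A\Bigr)\frac{\wu}k+E[(X-A/2)^+]\ge\mu .
\]
Letting $A\to\infty$ gives $\wu\ge k\mu$, and Thm.~\ref{thm:main} completes the proof.
\end{proof}

In the load-free model, relaunch saves cost as soon as $g$ is negative somewhere. For a single-crossing distribution on shared nodes, it adds capacity only if $g$ is negative on average over all scales.

\head{Relaunch with replication:}
A general uncoded scheme may overlap copies of different ages and kill them at different times. Lemma~\ref{lem:port} bounds all such schemes by a static problem, in which a fixed set of copies share the work in fixed proportions. Define
\[
\pi_A=\inf_\beta\int_0^A\prod_j\bar F(\beta_jy)\,dy
=\inf_\beta E\Bigl[\min\bigl\{A,\ \min_jX_j/\beta_j\bigr\}\Bigr],
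\]
where $\beta$ ranges over finite vectors of positive numbers that sum to one.

\begin{lemma}\label{lem:port}
Every uncoded scheme has $\wu\ge k\pi_A$ for every $A>0$.
\end{lemma}
\begin{proof}
Fix a plan and a task. For each copy $j$ of this task, let $d_j(a)$ be the length of $[s_j,e_j)\cap[0,a]$, and let $d(a)=\sum_jd_j(a)$. By (A1), $d$ is continuous and strictly increasing, with $d(a)\ge a$. At speed $v=1/L$, the task is unfinished at age $a$ with probability $S(a,v)=\prod_j\bar F(vd_j(a))$, and it then has $d'(a)$ running copies. So its contribution to $w_A(L)$ is
\[
\omega(v)=v\int_0^{A/v}S(a,v)\,d'(a)\,da .
\]
Fix $0<\eta<A$ and $v_2\le1$, and let $v_1$ be small. Integrate $\omega$ against $dv/v$ over $[v_1,v_2]$ and substitute $y=vd(a)$. Keep only the region where
\[
A/v_2\le d(a)\le\eta/v_1\qquad\text{and}\qquad\eta\le y\le A .
\]
In this region $v_1\le v\le v_2$ and $va\le A$, as required. With $\beta_j=d_j(a)/d(a)$, the integral over $y$ is at least $\pi_A-\eta$. Thus
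\[
\int_{v_1}^{v_2}\omega(v)\,\frac{dv}v\ge(\pi_A-\eta)\ln\frac{\eta v_2}{Av_1}.
\]
Sum over tasks, average over plans, divide by $\ln(v_2/v_1)$, and let $v_1\to0$. This gives $\sup_{L\ge1/v_2}w_A(L)\ge k(\pi_A-\eta)$. Finally, let $v_2\to0$ and $\eta\to0$.
\end{proof}

Thm.~\ref{thm:tight} shows that replication cannot improve the constant in Thm.~\ref{thm:quarter}. The distribution is a bounded version of the search with failures considered in \cite{kt}.

\begin{theorem}\label{thm:tight}
For every $\varepsilon>0$ there is a distribution on two points such that $\nuunc\le(1/4+\varepsilon)\nu^*$ for all $k$ and $N$.
\end{theorem}
\begin{proof}
Let $X=H$ with probability $e^{-z}$ and $X=1$ otherwise, where $z>0$ is small and $H$ is large. Then $\ell^*\le\ell(1)=1/(1-e^{-z})$. Given $\beta$, let $n(y)$ be the number of $j$ with $\beta_jy\ge1$. We have
\[
\prod_j\bar F(\beta_jy)=e^{-zn(y)}\quad(y<H),\qquad
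\int_0^\infty\frac{n(y)}{y^2}\,dy=\sum_j\beta_j=1 .
\]
The minimum of $e^{-x}+\theta x$ over $x\ge0$ is $1$ if $\theta\ge1$, and $\theta(1-\ln\theta)$ if $0<\theta\le1$. Apply this with $x=zn(y)$ and $\theta=(y_0/y)^2$, where $y_0=2/z$. Integrating over $0<y<H$ and taking the infimum over $\beta$ gives
\[
\pi_H+zy_0^2\ \ge\ y_0+y_0\int_1^{H/y_0}\frac{1+2\ln r}{r^2}\,dr .
\]
As $H\to\infty$, the right side tends to $4y_0=8/z$. Since $zy_0^2=4/z$, we get $\liminf_{H\to\infty}\pi_H\ge4/z$. By Lemma~\ref{lem:port} and Thm.~\ref{thm:main},
\[
\limsup_{H\to\infty}\ \sup_{k,N}\frac{\nuunc}{\nu^*}
\le\limsup_{H\to\infty}\frac{\ell^*}{\pi_H}\le\frac z{4(1-e^{-z})}.
\]
The last expression tends to $1/4$ as $z\to0$.
\end{proof}

Together, Thms.~\ref{thm:code}, \ref{thm:quarter} and~\ref{thm:tight} show that the largest factor by which coding can raise the capacity over the best uncoded scheme, as a supremum over $F$ and $k$, is exactly four. We end with the Pareto distribution, for which every class has an exact threshold.

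\begin{theorem}\label{thm:pareto}
Let $X\sim\mathit{Pareto}(\lambda,\alpha)$ with $\alpha>1$. For all $k$ and $N$, the baseline capacity $1/(k\mu)$ is exceeded
\begin{itemize}
\item[(i)] by some $(k,c,\Delta)$ scheme if and only if $\alpha<3/2$;
\item[(ii)] by some relaunch-only scheme if and only if $\alpha<(1+\sqrt5)/2$;
\item[(iii)] by some uncoded scheme if and only if $\alpha<2$.
\end{itemize}
For every $\alpha>1$, it is exceeded by zero-delay coding when $k$ is large enough.
\end{theorem}
\begin{proof}
Choose units so that $\lambda=1$. Then $\mu=\alpha/(\alpha-1)$, and
\begin{equation}\label{eq:excess}
E[(X-x)^+]=\frac{x^{1-\alpha}}{\alpha-1}\qquad(x\ge1).
\end{equation}
So $g(x)=x$ for $x\le1$, and $g(x)=x^{-\alpha}(\alpha-x)/(\alpha-1)$ for $x\ge1$. In particular, $\ell(x)<\mu$ for $x>\alpha$, and Thm.~\ref{thm:code} gives the claim on coding.

\emph{Part (i).} By Corollary~\ref{cor:aps}, we need $(c+1)^2\alpha/((c+1)\alpha-1)<\mu$ for some $c\ge1$. As in \cite[Corollary~1]{aps}, this is equivalent to $c+1<1/(\alpha-1)$, which is possible exactly when $\alpha<3/2$.

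\emph{Part (ii).} The distribution is single-crossing with $x_0=\alpha$. We have $E[\ln X]=1/\alpha$ and $E[X\ln X]=\alpha/(\alpha-1)^2$, so $\Cov(X,\ln X)=1/(\alpha-1)^2$. This exceeds $\mu$ exactly when $\alpha(\alpha-1)<1$. Apply Thm.~\ref{thm:cov}.

\emph{Part (iii), $\alpha<2$.} Fix $0<r<1$. Give each task an original copy with window $[0,\infty)$, and short-lived clones with windows $[2^j,(1+r)2^j)$ for $j\ge0$. The scheme is regular, since $T_L/L$ is at most the largest size of the $k$ originals.

Let $X$ be the size of one original. Clone $j$ is due when the original has received work $x_j=2^j/L$, and it receives at most $rx_j$. So all clones together receive at most $r\sum_{j:\,x_j<X}x_j\le2rX$. For every $L\ge1$, some $x_j$ lies in $[2/r,4/r)$. With probability $F(2)$, independently of $X$, that clone has size at most $2$ and fits in its window. In that case the original receives at most $6/r$ units of work. By \eqref{eq:excess},
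\[
\frac{w(L)}k\le\mu+2r\mu-F(2)\,\frac{(r/6)^{\alpha-1}}{\alpha-1}.
\]
Since $\alpha-1<1$, the right side is below $\mu$ for small $r$.

\emph{Part (iii), $\alpha\ge2$.} By Lemma~\ref{lem:port}, it suffices to show that $\sup_A\pi_A\ge\mu$. Let $A\ge2$, let $\beta_1$ be the largest entry of $\beta$, and let $M=\min_jX_j/\beta_j$. If $\beta_1\le1/2$, then $\min\{A,M\}\ge2\ge\mu$.

Otherwise, put $r_j=\beta_j/\beta_1$ and $r=\sum_{j\ge2}r_j$. Then $r<1$, $1/\beta_1=1+r$, and
\[
\beta_1M\ge X_1-\sum_{j\ge2}(X_1-X_j/r_j)^+ .
\]
By \eqref{eq:excess} and $E[X^{1-\alpha}]=\alpha/(2\alpha-1)$,
\[
E[(X_1-X_j/r_j)^+]=\frac{\mu\,r_j^{\alpha-1}}{2\alpha-1}\le\frac{\mu r_j}3 .
\]
Hence $E[M]\ge\mu(1+r)(1-r/3)\ge\mu$. Since $M\le2X_1$, truncation at $A$ lowers this mean by at most $E[(2X-A)^+]$. So $\pi_A\ge\mu-E[(2X-A)^+]$, and the right side tends to $\mu$.
\end{proof}

\section{Open Problems}

Our model makes execution times depend on the load through processor sharing, and our results concern stability and recovery. For a regular scheme below capacity, Thm.~\ref{thm:main}(a) and Little's law give a finite mean latency, but we have no formula for it. The tradeoff between latency and throughput on shared nodes remains to be found.

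When $\wl<\wu$, Thm.~\ref{thm:main} rules out fast recovery for rates between $1/\wu$ and $1/\wl$, but it does not decide stability there. We also do not know the exact values of $\nurel$ and $\nuunc$ for a general distribution, or whether geometric timeouts are always the best relaunch-only choice.

Finally, Lemma~\ref{lem:compare} relies on windows and nodes being fixed when a job arrives. It does not cover load-aware placement, or launches triggered by the completion of other tasks as in \cite{wjw}. Such completions carry information about the current slowdown. It would be useful to know how many tasks a job needs for this information to recover the factor of four without coding.

\end{document}
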